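# A Distributed Prescribed-Time Observer with an Exact Solvability Condition for Lipschitz Systems over Switching Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a distributed prescribed-time observer for linear dynamics driven by Lipschitz nonlinearities and square-integrable unknown inputs. Nodes share a clock and exchange their estimates together with the solutions of local Riccati equations. No canonical form is required, and a node needs no knowledge of the global graph, the other sensors, or the Lipschitz constant. The network may switch without dwell time within any given family of digraphs. With noise-free measurements, every node recovers the state at the prescribed time if each source component of each graph passes a finite subspace test. If the test fails, each node still recovers every linear function of the state that any algorithm can guarantee for all admissible nonlinearities, switching signals, and prescribed times. For systems in observable canonical form with an unknown input in each block, we also characterize the individual time-varying networks on which prescribed-time estimation is possible.

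## I. Introduction

When the sensors of a plant are spread over a network, a single node typically sees too little to determine the state. A distributed observer compensates for this by combining local measurements with messages from neighbors. Whether it can succeed depends on both the plant and the communication graph.

For linear plants on fixed graphs, asymptotic designs are well established [2]–[4]. They have been extended to switching digraphs [5], [6] and to unknown inputs [7].

For nonlinear plants, [8] uses a triangular form and high gains. The recent design in [9] replaces the triangular form by contraction and small-gain conditions, and obtains exponential convergence on a fixed strongly connected graph.

Prescribed-time observers make the error vanish at a deadline chosen by the user. Centralized designs are given in [10] and, for triangular systems with a disturbance, in [11]. Distributed designs for linear plants with unknown inputs appear in [12], [13].

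The closest work is that of de Heij, Niazi, Johansson, and Ahmed [1]. Their theorem concerns chains of integrators with a block-triangular Lipschitz nonlinearity in the last rows, observed over a fixed strongly connected digraph. If a network-wide system of linear matrix inequalities (LMIs) is feasible, it gives an eventual form of prescribed-time stability. Time-varying topologies, model uncertainty, noise, and wider system classes are left open there.

In this paper, we replace the canonical form, strong connectivity, and LMI feasibility by a single subspace condition. It is sufficient under arbitrary measurable switching within a family of graphs, and necessary if all admissible nonlinearities and all deadlines are to be covered (Theorem 1). The error bound holds on the whole time interval and accounts for unknown inputs and noise. For the plants of [1], with triangularity removed and unknown inputs added, we also find the exact requirement on an individual network, which may be disconnected at every instant (Theorem 2). The cost is that the consensus gains are matrices, which must be computed and exchanged online when the network is unknown.

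Several ingredients are classical. Weighting neighbors by information matrices comes from covariance intersection [14] and consensus on information [15]; see also [16]. The trace term in our Riccati equation is of the type used for state-dependent noise [17]. Without nonlinearities, our subspace test is the strong observability algorithm of [18]. With them, it is related to zero forcing [19] and to the structural conditions of [20]. Our contribution is to prove that the coupled Riccati equations carry out this test across a switching network, although no node knows which sensors it is drawing on.

## II. Preliminaries

*Notations:* We write $\operatorname{sym}(X)=X+X^\top$, and $\operatorname{row}X$ and $\operatorname{im}X$ for the row and column spaces of $X$. Symmetric matrices are compared in the semidefinite order. The Euclidean and spectral norms are $\|\cdot\|$. Given $t_0$ and $T>0$, let
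$$t_f=t_0+T,\qquad \mu(t)=\frac{T}{t_f-t}.$$
The norm of $L^2(t_0,t_f)$ is $\|\cdot\|_2$. Differential relations are understood almost everywhere.

*Graph theory:* In a digraph $\mathcal G$ on $\mathcal N=\{1,\dots,N\}$, the link $(i,j)$ carries messages from $j$ to $i\ne j$. Let $\mathcal R_i(\mathcal G)$ consist of $i$ and all nodes with a directed path to $i$. A *source component* is a strongly connected component that no link enters. Two facts follow from the definitions.

*Fact 1:* No link enters $\mathcal R_i(\mathcal G)$ from outside.

*Fact 2:* The set $\mathcal R_i(\mathcal G)$ contains a source component, and equals it if $i$ belongs to that component.

## III. System Definition

We study the system
$$\begin{aligned}\dot x&=Ax+f(t,x)+Dw,\qquad f(t,x)=\sum_{l=1}^qG_l\varphi_l(t,C_lx),\\ y^i&=H^ix+v^i,\qquad i\in\mathcal N,\end{aligned}\tag{1}$$
with $x\in\mathbb R^n$. The constant matrices are arbitrary, and the vector-valued functions $\varphi_l$ are known. The input $w\in L^2(t_0,t_f)$ and the bounded measurable noise $v=\operatorname{col}(v^1,\dots,v^N)$ are unknown.

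**Assumption 1.** Each $\varphi_l$ is measurable in $t$, and $\varphi_l(\cdot,0)$ is integrable on $[t_0,t_f]$. For some $\gamma\in L^2(t_0,t_f)$ and all $u,u'$,
$$\|\varphi_l(t,u)-\varphi_l(t,u')\|\le\gamma(t)\|u-u'\|.$$

The network at time $t$ is a digraph $\mathcal G(t)$ with weights $a_{ij}(t)\ge0$, which are positive exactly on its links.

**Assumption 2.** The weights are measurable, $\sum_ja_{ij}(t)\le1$, and all nonzero weights are at least some $\underline a>0$.

The last two requirements are a normalization. Each node can meet them by using the reciprocal of its current in-degree.

We say that (1) is in *canonical form* if $q=1$, $C_1=I_n$, and
$$A=\operatorname{diag}(A_1,\dots,A_N),\qquad G_1=D=B=\operatorname{diag}(B_1,\dots,B_N).\tag{2}$$
Here $A_i$ is the $n_i\times n_i$ upper shift matrix, $B_i=\operatorname{col}(0,\dots,0,1)$, and $H^i$ applies $H_i=[1\ 0\ \cdots\ 0]$ to the $i$-th block of $x$. The setting of [1] is the case where $w=0$, $v=0$, and $\varphi_1$ is autonomous and block triangular.

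We now define the subspace test. For a subspace $\mathcal V\subset\mathbb R^{1\times n}$, let
$$\mathcal U(\mathcal V)=\{c\in\mathcal V:\ cD=0,\ \text{and } cG_l=0\text{ whenever }\operatorname{row}C_l\not\subset\mathcal V\}.$$
If the functions of the state described by $\mathcal V$ are known and $c\in\mathcal U(\mathcal V)$, then $cAx$ is the only unknown term in $c\dot x$. For a set of sensors $\mathcal R\subset\mathcal N$, put
$$\mathcal W_1(\mathcal R)=\sum_{j\in\mathcal R}\operatorname{row}H^j,\qquad \mathcal W_{k+1}(\mathcal R)=\mathcal W_k(\mathcal R)+\mathcal U(\mathcal W_k(\mathcal R))A.\tag{3}$$
This sequence is stationary from $k=n$ on. We write $\mathcal W(\mathcal R)=\mathcal W_n(\mathcal R)$. Since $\mathcal U$ preserves inclusions, $\mathcal W(\mathcal R)$ increases with $\mathcal R$.

In canonical form, every coordinate row other than the last of a block annihilates $B$. Hence $\mathcal W(\{j\})$ contains all coordinates of block $j$, and $\mathcal W(\mathcal N)=\mathbb R^{1\times n}$.

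## IV. Design Problem

Node $i$ maintains an estimate $z^i\in\mathbb R^n$ and a symmetric matrix $P_i$, and transmits both. They evolve by
$$\dot z^i=Az^i+f(t,z^i)+\rho P_iH^{i\top}(y^i-H^iz^i)+P_i\sum_jb_{ij}P_j^{-1}(z^j-z^i),\tag{4a}$$
$$\dot P_i=\operatorname{sym}(AP_i)+Q(P_i)-P_i\Big(\rho H^{i\top}H^i+\sum_jb_{ij}P_j^{-1}\Big)P_i,\tag{4b}$$
where $z^i(t_0)$ is arbitrary, $P_i(t_0)=I_n$, and
$$Q(P)=DD^\top+\sum_{l=1}^q\operatorname{tr}(C_lPC_l^\top)\,G_lG_l^\top .$$

### A. Time-Varying Gains

The scalar gains $\rho(t)$ and $b_{ij}(t)$ are nonnegative, measurable, and locally bounded on $[t_0,t_f)$, with $b_{ij}=0$ whenever $a_{ij}=0$. Our default choices are $\rho=\exp(\mu^m)$, for any $m>0$, and
$$b_{ij}(t)=\frac{\mu(t)}{2T}\,a_{ij}(t).\tag{5}$$
With these choices, node $i$ uses only the state equation in (1), its own sensor, its incoming messages, and the common parameters $t_0,T,m$. It never computes (3).

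### B. Prescribed-Time Convergence

Let $e^i=x-z^i$ and $e=\operatorname{col}(e^1,\dots,e^N)$. We measure the initial error and the perturbations by
$$E(t)=\|e(t_0)\|^2+\int_{t_0}^t\big(\|w\|^2+\rho\|v\|^2\big)\,ds .$$
If $v=0$, then $E$ is bounded on $[t_0,t_f)$.

**Definition 1.** Node $i$ *recovers* $cx$ if, for $v=0$, we have $ce^i(t)\to0$ as $t\to t_f$ for all initial conditions and all $w\in L^2(t_0,t_f)$.

**Definition 2** (FGUAS [10]). The error is *fixed-time, globally uniformly asymptotically stable* if, for $w=0$ and $v=0$, some $\beta\in\mathcal{KL}$ satisfies $\|e(t)\|\le\beta(\|e(t_0)\|,\mu(t)-1)$ on $[t_0,t_f)$.

The eventual property in [1] requires this bound only on a terminal subinterval.

Our impossibility results apply to every *distributed algorithm*, whatever its memory or message size. We use only one property of such an algorithm. If for almost every $t\ge t_1$ no link enters a set $\mathcal R$, then the estimates of the nodes in $\mathcal R$ do not depend on the measurements taken outside $\mathcal R$ from time $t_1$ on.

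## V. Main Result

Let $\mathbb G$ be any nonempty family of digraphs on $\mathcal N$, and define
$$\mathcal K_i=\bigcap_{\mathcal G\in\mathbb G}\mathcal W(\mathcal R_i(\mathcal G)),\qquad \alpha=2^{-N-2}\,3^{-nM}.$$
Here $M\le2^{N-1}$ is the maximum over $i$ of the number of distinct sets $\mathcal R_i(\mathcal G)$, $\mathcal G\in\mathbb G$. We write $X\lesssim Y$ if $X\le\lambda Y$ for a constant $\lambda$ that depends only on the matrices in (1) and on $N,\mathbb G,\underline a,T,m$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Use the link gains (5), with either $\rho=\exp(\mu^m)$, $m>0$, or $\rho=\mu^m$, $m\ge1/\alpha$. Suppose that $\mathcal G(t)\in\mathbb G$ for almost every $t$. Then, for all $i\in\mathcal N$, $c\in\mathcal K_i$, and $t\in[t_0,t_f)$,*
$$|ce^i(t)|^2\lesssim\|c\|^2\exp\big(q\|\gamma\|_2^2\big)\,\mu(t)^{1/2}\rho(t)^{-\alpha}E(t),\tag{6}$$
*and node $i$ recovers $cx$. In particular, if*
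$$\mathcal W(\mathcal S)=\mathbb R^{1\times n}\quad\text{for every source component }\mathcal S\text{ of every }\mathcal G\in\mathbb G,\tag{7}$$
*then every node recovers the whole state and the error is FGUAS.*

*(b) If $c\notin\mathcal K_i$, there are $\mathcal G\in\mathbb G$ and $T_0>0$ with the following property. For each $T>0$, there are functions $\varphi_l$, satisfying Assumption 1 with constant $\gamma$, for which node $i$ of (4) does not recover $cx$ on the constant network $\mathcal G$, whatever the gains. If $T\le T_0$, the same holds for every distributed algorithm.*

Thus (7) is necessary and sufficient for all nodes to recover the state for every deadline, every admissible nonlinearity, and every switching signal in $\mathbb G$. The converse is a worst-case statement over the class in Assumption 1, which includes time-dependent functions. A particular nonlinearity may be easier to observe.

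The proof rests on three lemmas. The first reduces the problem to the size of $P_i$, which depends on neither the measurements nor the functions $\varphi_l$.

**Lemma 1.** *The solution of (4) exists on $[t_0,t_f)$, with $P_i>0$. There is a constant $K$, depending only on $A,D,G_l,C_l,T$, such that*
$$P_i\le KI_n,\qquad Q(P_i)\le KI_n,\qquad \operatorname{sym}(AP_i)+Q(P_i)\le KI_n.\tag{8}$$
*For every row vector $c$,*
$$|ce^i(t)|^2\le cP_i(t)c^\top\exp\Big(q\|\gamma\|_2^2+\int_{t_0}^t\max_k\sum_jb_{kj}\,ds\Big)E(t).\tag{9}$$
*For the gains (5), the integral in (9) is at most $\frac12\ln\mu(t)$.*

*Proof.* See Appendix A. ∎

For a subspace $\mathcal V$, let
$$\sigma_i(\mathcal V,t)=\max\{cP_i(t)c^\top:\ c\in\mathcal V,\ \|c\|\le1\}.$$
By (4b) and (8), $\dot P_i\le KI_n$, so
$$\sigma_i(\mathcal V,t)\le\sigma_i(\mathcal V,s)+K(t-s),\qquad s\le t.\tag{10}$$
The second lemma describes how accuracy travels along links.

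**Lemma 2.** *(a) Let $\|c\|=1$ and $p_k=cP_kc^\top$. For $s<t$ and $j\ne i$,*
$$p_i(t)\le K(t-s)+\Big(\int_s^t\frac{b_{ij}}{p_j}\Big)^{-1}.$$
*(b) Use the gains (5), and let $\rho\ge\underline\rho\ge1$ on a compact interval $J\subset[t_0,t_f)$. Then*
$$\int_J\sigma_i\big(\mathcal W_1(\mathcal R_i(\mathcal G(s))),s\big)\,ds\lesssim\underline\rho^{\,-2^{-N}}.$$

*Proof.* See Appendix B. ∎

The third lemma shows that (4b) performs a step of (3), regardless of where the information came from.

**Lemma 3.** *Let $0<h\le1$ and $[t-h,t]\subset[t_0,t_f)$. If $\sigma_i(\mathcal W_k(\mathcal R),\cdot)\le\delta$ on $[t-h,t]$, then*
$$\sigma_i(\mathcal W_{k+1}(\mathcal R),t)\lesssim\delta h^{-2}+h.$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* (a) By Lemma 1, inequality (6) follows from
$$\sigma_i(\mathcal K_i,t)\lesssim\rho(t)^{-\alpha}.\tag{11}$$
The difficulty is that no set of sensors need reach node $i$ throughout any interval. We will find a time scale at which one such set is available densely enough. The selection follows the pattern of Brown's lemma on finite colorings [21].

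For both choices of $\rho$, the function $\rho^{-\alpha}$ is Lipschitz on $[t_0,t_f)$ and decreases to zero. Because $P_i\le KI_n$, it suffices to prove (11) when $t_f-t$ is below a threshold that depends only on the data allowed in $\lesssim$. Fix such a $t$, and set
$$h_k=\rho(t)^{-\alpha3^{nk}}\quad(k=0,\dots,M),\qquad J_0=[t-h_0,t].$$
We may assume that $J_0\subset[t_0,t_f)$ and $nh_0^2\le1$.

First, we show that node $i$ has accurate sensor information at most times in $J_0$. The Lipschitz property gives $\rho(t-h_0)^{-\alpha}\lesssim h_0$, that is, $\rho(t)\lesssim\rho(t-h_0)$. Also, $\rho(t)^{-2^{-N}}=h_M^4$. By Lemma 2(b) and Markov's inequality, the set
$$Z=\{s\in J_0:\ \sigma_i(\mathcal W_1(\mathcal R_i(\mathcal G(s))),s)>h_M\}$$
has measure $|Z|\lesssim h_M^3$. After reducing the threshold, we have $|Z|<h_M$.

Second, we select the scale. List the sets $\mathcal R_i(\mathcal G)$, $\mathcal G\in\mathbb G$, as $\mathcal R^1,\dots,\mathcal R^M$, with repetitions if needed. Let
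$$S_k=\{s\in J_0:\ \sigma_i(\mathcal W_1(\mathcal R^k),s)\le h_M\}.$$
For $k=1,\dots,M$ in turn, try to choose a closed interval $J_k\subset J_{k-1}$ of length $h_k$ that is disjoint from $S_k$. If all $M$ choices were possible, almost every point of $J_M$ would lie in $Z$, contradicting $|Z|<h_M$.

Hence, for some $k$, every closed subinterval of $J_{k-1}=[s_-,s_+]$ of length $h_k$ meets $S_k$. By (10) and $h_M\le h_k$,
$$\sigma_i(\mathcal W_1(\mathcal R^k),s)\le(1+K)h_k,\qquad s\in[s_-+h_k,\,s_+].\tag{12}$$

Third, we run the recursion on this interval. Put $\delta_r=h_k^{3^{1-r}}$ for $r=1,\dots,n$. Then $\delta_1=h_k$, $\delta_{r+1}^3=\delta_r$, and $\delta_n=h_{k-1}^3$. In particular,
$$\delta_1+\dots+\delta_n\le nh_{k-1}^3\le h_{k-1}=s_+-s_-.$$
Starting from (12) and applying Lemma 3 with $h=\delta_{r+1}$ at the step from $r$ to $r+1$, we obtain
$$\sigma_i(\mathcal W_r(\mathcal R^k),s)\lesssim\delta_r,\qquad s\in[s_-+\delta_1+\dots+\delta_r,\ s_+],$$
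for $r=1,\dots,n$. Since $\mathcal K_i\subset\mathcal W_n(\mathcal R^k)$, it follows that $\sigma_i(\mathcal K_i,s_+)\lesssim\delta_n\le h_0$. As $0\le t-s_+\le h_0$, inequality (10) gives (11).

Finally, the Lipschitz property and the zero limit imply $\rho^{-\alpha}\lesssim\mu^{-1}$. Thus $\mu^{1/2}\rho^{-\alpha}\lesssim\mu^{-1/2}$, and node $i$ recovers $cx$. By Fact 2 and the monotonicity of $\mathcal W$, condition (7) is equivalent to $\mathcal K_i=\mathbb R^{1\times n}$ for all $i$. In that case, Definition 2 holds with $\beta(r,s)$ a constant multiple of $r(1+s)^{-1/4}$.

(b) Choose $\mathcal G\in\mathbb G$ such that $c\notin\mathcal V:=\mathcal W(\mathcal R)$, where $\mathcal R=\mathcal R_i(\mathcal G)$. Let
$$\mathcal X=\{\xi:\ u\xi=0\text{ for all }u\in\mathcal V\},\qquad \mathcal I=\{l:\operatorname{row}C_l\not\subset\mathcal V\}.$$
Then $\mathcal U(\mathcal V)$ is the annihilator of $\mathcal Y=\mathcal X+\operatorname{im}D+\sum_{l\in\mathcal I}\operatorname{im}G_l$. Stationarity of (3) means that $\mathcal U(\mathcal V)A\subset\mathcal V$, and hence $A\mathcal X\subset\mathcal Y$. Decomposing $A\xi$ for each $\xi$ in a basis of $\mathcal X$, we find matrices $F_0$ and $F_l$ such that $\mathcal X$ is invariant under
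$$A_F=A+DF_0+\sum_{l\in\mathcal I}G_lF_l.$$

None of the maps $c$ and $C_l$, $l\in\mathcal I$, vanishes identically on $\mathcal X$. A real vector space is not a finite union of proper subspaces, so some $\xi_f\in\mathcal X$ lies outside all their kernels. Let $\xi(t)=\exp(A_F(t-t_f))\xi_f$. There is $T_0>0$, independent of $T$, such that $C_l\xi(t)\ne0$ on $[t_f-T_0,t_f]$ for all $l\in\mathcal I$. On that interval, set
$$\varphi_l(t,u)=F_l\xi(t)\,\frac{(C_l\xi(t))^\top u}{\|C_l\xi(t)\|^2},\qquad l\in\mathcal I.$$
Set $\varphi_l=0$ at all other times and for $l\notin\mathcal I$. These functions are linear in $u$ with bounded coefficients.

On $[t_f-T_0,t_f]$, both $x=\xi$ and $x=-\xi$ solve (1), with the bounded inputs $w=\pm F_0\xi$. Both stay in $\mathcal X$, so $y^j=0$ for all $j\in\mathcal R$. If $T\le T_0$, Fact 1 shows that any distributed algorithm produces the same estimate at node $i$ in the two cases. Since $c\xi_f\ne0$, it fails in at least one of them.

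For (4) and $T>T_0$, impose $x=\xi$ and $z^j=0$ for all $j$ at time $t_f-T_0$. Solve the linear equations (1) and (4a) backward to $t_0$ with $w=0$ to obtain initial conditions. After $t_f-T_0$, use $w=F_0\xi$. The estimates of the nodes in $\mathcal R$ then remain zero, so $ce^i(t)\to c\xi_f\ne0$. ∎

**Remark 1.** Under the assumptions of [1], condition (7) holds automatically, because $\mathcal N$ is the only source component and $\mathcal W(\mathcal N)=\mathbb R^{1\times n}$. Theorem 1 then gives FGUAS without an LMI hypothesis. The default gains yield decay of the same type $\exp(-\mathrm{const}\cdot\mu^m)$ as in [1]. When the graph is fixed and known, as it is there, (4b) can be solved in advance. Each observer then has order $n$ and transmits only its estimate.

Theorem 1 treats all switching signals in a family at once. In canonical form we can also decide each individual network. Call a link $(i,j)$ *surviving* if $\int_t^{t_f}a_{ij}>0$ for every $t<t_f$, and *recurrent* if
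$$\liminf_{t\to t_f}\frac1{t_f-t}\int_t^{t_f}a_{ij}(s)\,ds>0.$$

**Theorem 2.** *Let (1) be in canonical form (2), let Assumptions 1 and 2 hold, and let $\rho\ge\rho_0\mu^{2\max_in_i}$ for some $\rho_0>0$.*

*(a) If the recurrent links form a strongly connected graph, the gains (5) give*
$$\|e(t)\|^2\le\lambda\exp\big(q\|\gamma\|_2^2\big)\mu(t)^{-1/2}E(t),\qquad t\in[t_0,t_f),$$
*where $\lambda$ depends only on the block sizes, $T$, $\rho_0$, and the network.*

*(b) If the surviving links form a strongly connected graph, there are gains $b_{ij}$, chosen with advance knowledge of the network, for which every node recovers the state and the error is FGUAS.*

*(c) If the surviving links do not form a strongly connected graph, no distributed algorithm lets every node recover the state.*

*Proof.* We first bound the uncertainty of node $j$ about its own block. Let $\Pi$ be the $j$-th diagonal block of $P_j$. Here $Q(P)=(1+\operatorname{tr}P)BB^\top$, so (4b) and (8) give
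$$\dot\Pi\le\operatorname{sym}(A_j\Pi)+(1+nK)B_jB_j^\top-\rho\,\Pi H_j^\top H_j\Pi.$$
Let $\Lambda=\operatorname{diag}(n_j-\frac12,n_j-\frac32,\dots,\frac12)$, $\Gamma=\mu^\Lambda$, and $\hat\Pi=\Gamma\Pi\Gamma$. The identities
$$\dot\Gamma=\tfrac\mu T\Lambda\Gamma,\quad \Gamma A_j\Gamma^{-1}=\mu A_j,\quad \Gamma B_j=\mu^{1/2}B_j,\quad H_j\Gamma^{-1}=\mu^{1/2-n_j}H_j$$
yield
$$\dot{\hat\Pi}\le\mu\Big[\operatorname{sym}\big((A_j+\Lambda/T)\hat\Pi\big)+(1+nK)B_jB_j^\top-\rho_0\hat\Pi H_j^\top H_j\hat\Pi\Big].$$

The observability matrix of $(A_j+\Lambda/T,H_j)$ is triangular with unit diagonal. Hence there are $L$ and $X>0$ with $\operatorname{sym}(X(A_j+\Lambda/T-LH_j))=-I$. Completing the square gives
$$-\rho_0\hat\Pi H_j^\top H_j\hat\Pi\le\rho_0^{-1}LL^\top-\operatorname{sym}(LH_j\hat\Pi).$$
Therefore $\frac d{dt}\operatorname{tr}(X\hat\Pi)\le\mu(\mathrm{const}-\operatorname{tr}\hat\Pi)$, and $\hat\Pi$ is bounded. Fix a coordinate row $c$ of block $j$ and write $p_k=cP_kc^\top$. Since $\|\Gamma^{-1}\|^2=1/\mu$, we have, for any link gains,
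$$p_j(t)=O(t_f-t).\tag{13}$$

(a) Suppose that $p_k(t)\le\lambda_k(t_f-t)$ and that $(i,k)$ is recurrent. Choose $\eta\in(0,1]$ with $\int_s^{t_f}a_{ik}\ge\eta(t_f-s)$ for $s$ near $t_f$. For $t$ near $t_f$, put $\tau=t_f-t$ and $s=t_f-2\tau/\eta$. Since $a_{ik}\le1$, we have $\int_s^ta_{ik}\ge2\tau-\tau=\tau$. On $[s,t]$, we also have $\mu/(2T)\ge\eta/(4\tau)$ and $p_k\le2\lambda_k\tau/\eta$. Lemma 2(a) gives
$$p_i(t)\le(2K/\eta+8\lambda_k/\eta^2)\,\tau.$$
Earlier times are covered by (8). Thus (13) propagates along recurrent links, and every diagonal entry of every $P_i$ is $O(1/\mu)$. The claim follows from (9).

(b) Choose $t_0\le s_1<s_2<\dots<t_f$ such that $t_f-s_r\le2^{-r}$ and every surviving link has $\int_{s_r}^{s_{r+1}}a_{ik}>0$. For these links, set
$$b_{ik}(t)=\frac{a_{ik}(t)}{r^2\int_{s_r}^{s_{r+1}}a_{ik}},\qquad t\in[s_r,s_{r+1}),$$
and let the gains be zero otherwise. Since $\sum r^{-2}<\infty$, the integral in (9) is bounded.

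If $p_k\le\delta$ on $[s_r,t_f)$ and $(i,k)$ survives, Lemma 2(a) gives $p_i\le K2^{-r}+r^2\delta$ on $[s_{r+1},t_f)$. Starting from (13) and following at most $N-1$ links, we obtain $p_i=O((r+N)^{2N}2^{-r})$ on $[s_{r+N},t_f)$. Hence every $P_i(t)$ tends to zero, and (9) gives recovery. Bounding $P_i(t)$ in (9) by the nonincreasing function $\sup_{s\ge t}\max_i\|P_i(s)\|$ gives FGUAS.

(c) There are a nonempty set $\mathcal R\ne\mathcal N$ and a time $t_1<t_f$ such that no link enters $\mathcal R$ for almost every $t\ge t_1$. Take $j\notin\mathcal R$. Let $u(t)$ be zero before $t_1$ and the $j$-th unit vector afterward, and solve $\dot\xi=A\xi+Bu$, $\xi(t_0)=0$.

If $x$ solves (1) with $w=0$, then $x+\xi$ solves it with
$$w=u+\varphi_1(t,x)-\varphi_1(t,x+\xi)\in L^2(t_0,t_f).$$
The two solutions agree until $t_1$ and afterward differ only in block $j$. The nodes in $\mathcal R$ cannot distinguish them, although $\xi(t_f)\ne0$. ∎

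**Remark 2** (Locally Lipschitz systems). The convergence conclusions extend to functions $\varphi_l$ that are locally Lipschitz, uniformly in $t$, along every solution that is bounded on $[t_0,t_f)$. The bound need not be known.

To see this, let $\gamma_R$ be a Lipschitz constant on the ball of radius $R$. Let $R(t)$ be the largest integer in $[1,\mu(t)]$ with $\gamma_R\le\gamma_1+\mu(t)^{1/4}$. In (4a), project the argument of each $\varphi_l$ onto the ball of radius $R(t)$. The modified functions satisfy Assumption 1, because $\mu^{1/4}\in L^2$. Since $R(t)\to\infty$, the true state solves the modified system from some time $t_1<t_f$ on. The Gronwall argument of Appendix A applies from $t_1$, and the bounds on $P_i$ are unchanged.

## VI. Examples

The following examples are verified analytically.

*Changing source components.* Consider
$$\dot x_1=x_2+\varphi_1(t,x_3),\quad \dot x_2=x_3+\varphi_2(t,x_1),\quad \dot x_3=x_1+\varphi_3(t,x_2),$$
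with $y^i=x_i$ for $i=1,2,3$. For a single sensor, (3) stops at the measured coordinate. For sensors 1 and 3, it adds $x_2$, and by symmetry any two sensors suffice. Thus (7) holds exactly when every node has an incoming link in every graph of the family. The graphs need not be strongly connected, and the source component may change arbitrarily fast.

*Interleaved blocks.* Consider $y^1=x_1$, $y^2=x_4$, and
$$\begin{aligned}\dot x_1&=x_2+\varphi_1(t,x_4),&\dot x_4&=x_5+\varphi_4(t,x_2),\\ \dot x_2&=x_3+\varphi_2(t,x_5),&\dot x_5&=\varphi_5(t,x)+w_2,\\ \dot x_3&=\varphi_3(t,x)+w_1.\end{aligned}$$
Neither ordering of the two blocks is triangular. For either sensor alone, (3) gives only the measured coordinate. For both together, it adds $x_2$, then $x_5$, then $x_3$. With links in both directions, both nodes recover the state despite the unknown inputs.

*One link at a time.* Take four blocks in canonical form with sizes $2,1,2,1$, as in the example of [1]. Number the links of a directed ring $0,\dots,3$. While $2^k\le\mu<2^{k+1}$, activate only link $k\bmod4$, with weight one. Each link is recurrent, with lower limit $1/15$. Theorem 2(a) applies with $\rho=\mu^4$, although the network is disconnected at every instant.

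**Remark 3** (Implementation). With noise, the observer should be stopped before $t_f$. In Theorem 1(a), take $\rho=\exp(\mu^m)$, suppose that $\|v\|\le\varepsilon\le1/2$, and stop when $\rho=\varepsilon^{-2}$. All gains are bounded up to that time, and $E\le\|e(t_0)\|^2+\|w\|_2^2+T$. By (6), the error in $cx$, $c\in\mathcal K_i$, at the stopping time is
$$O\big(\varepsilon^\alpha(\ln(1/\varepsilon))^{1/(4m)}\big).$$
The exponent $\alpha$ is very small, and we do not claim that it is sharp.

## VII. Conclusion

A single locally designed observer achieves prescribed-time estimation of Lipschitz systems under arbitrary switching whenever every source component passes the test (3). No algorithm can weaken this condition uniformly over nonlinearities, switching signals, and deadlines. In canonical form with an unknown input in each block, an individual network permits estimation exactly when its surviving links are strongly connected.

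The design requires synchronized clocks and links without delay or noise. Removing these requirements, and finding the best noise exponent under switching, remain open.

## Appendix

### A. Proof of Lemma 1

Consider the maximal solution of (4b) on which all $P_i$ are positive definite. Dropping the last term and taking traces gives
$$\frac d{dt}\operatorname{tr}P_i\le\Big(2\|A\|+\sum_l\|C_l\|^2\operatorname{tr}(G_lG_l^\top)\Big)\operatorname{tr}P_i+\operatorname{tr}(DD^\top).$$
Gronwall's inequality yields (8). The inverses $\Omega_i=P_i^{-1}$ satisfy
$$\dot\Omega_i=-\operatorname{sym}(\Omega_iA)-\Omega_iQ(P_i)\Omega_i+\rho H^{i\top}H^i+\sum_jb_{ij}\Omega_j .$$
Dropping the second term and using Gronwall's inequality bounds $\sum_i\operatorname{tr}\Omega_i$ up to any time $t_1<t_f$. The $P_i$ thus stay in a compact set of positive definite matrices up to $t_1$, so they exist on $[t_0,t_f)$. The right side of (4a) is globally Lipschitz in the estimates with a locally integrable constant. Hence the estimates exist on $[t_0,t_f)$ as well.

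Let $\Delta_l^i=\varphi_l(t,C_lx)-\varphi_l(t,C_lz^i)$. Then
$$\dot e^i=Ae^i+\sum_lG_l\Delta_l^i+Dw-\rho P_iH^{i\top}(H^ie^i+v^i)+P_i\sum_jb_{ij}\Omega_j(e^j-e^i).$$
Put $V_i=e^{i\top}\Omega_ie^i$ and $s_l=\operatorname{tr}(C_lP_iC_l^\top)$. In $\dot V_i$ the terms containing $A$ cancel, leaving
$$\begin{aligned}\dot V_i={}&\big[2e^{i\top}\Omega_iDw-\|D^\top\Omega_ie^i\|^2\big]+\sum_l\big[2e^{i\top}\Omega_iG_l\Delta_l^i-s_l\|G_l^\top\Omega_ie^i\|^2\big]\\&+\rho\big[-\|H^ie^i\|^2-2(H^ie^i)^\top v^i\big]+\sum_jb_{ij}\big[V_j-(e^i-e^j)^\top\Omega_j(e^i-e^j)\big].\end{aligned}$$

The Cauchy–Schwarz inequality gives
$$|ce^i|^2\le(cP_ic^\top)V_i.\tag{14}$$
Applying (14) to the rows of $C_l$ shows that $\|\Delta_l^i\|^2\le\gamma^2s_lV_i$. The four brackets are therefore at most $\|w\|^2$, $\gamma^2V_i$, $\|v^i\|^2$, and $V_j$, respectively.

The function $V=\max_iV_i$ is locally absolutely continuous, and its derivative agrees almost everywhere with that of a maximizing $V_i$. Consequently,
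$$\dot V\le\Big(q\gamma^2+\max_k\sum_jb_{kj}\Big)V+\|w\|^2+\rho\|v\|^2 .$$
Since $V(t_0)\le\|e(t_0)\|^2$, Gronwall's inequality and (14) give (9). For the gains (5), $\sum_jb_{kj}\le\mu/(2T)$, whose integral from $t_0$ to $t$ is $\frac12\ln\mu(t)$. ∎

### B. Proof of Lemma 2

Let $c\ne0$ and $p_k=cP_kc^\top>0$. By the Cauchy–Schwarz inequality, $p_i^2\le(cP_iP_j^{-1}P_ic^\top)\,p_j$. Hence (4b) and (8) imply
$$\dot p_i\le K\|c\|^2-\rho\|H^iP_ic^\top\|^2-\sum_jb_{ij}\frac{p_i^2}{p_j}.\tag{15}$$

(a) The function $u(r)=p_i(r)-K(r-s)$ is nonincreasing on $[s,t]$. If $u(t)\le0$, the claim holds. Otherwise, $0<u\le p_i$ on $[s,t]$, and (15) gives $\frac d{dr}(1/u)\ge b_{ij}/p_j$. Integration proves the claim.

(b) Let $c$ be a nonzero row of $H^j$. Integrating (15) over $J$ and using (8), we obtain for every node $k$
$$\int_J\Big(\rho\|H^kP_kc^\top\|^2+\sum_{k'}b_{kk'}\frac{p_k^2}{p_{k'}}\Big)\le K(1+T)\|c\|^2.\tag{16}$$
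Since $p_j$ is an entry of $H^jP_jc^\top$, it follows that $\int_Jp_j^2\lesssim1/\underline\rho$. Thus $\int_Jp_j\lesssim\underline\rho^{\,-1/2}$.

Let $\pi$ be a sequence of distinct nodes $j=k_0,k_1,\dots,k_d=i$, so that $0\le d\le N-1$. Let $J_\pi$ be the measurable set of times in $J$ at which all links $(k_{r+1},k_r)$ are present. On $J_\pi$, their gains are at least $\underline a/(2T)$. By the Cauchy–Schwarz inequality and (16),
$$\int_{J_\pi}p_{k_{r+1}}\le\Big(\int_{J_\pi}\frac{p_{k_{r+1}}^2}{p_{k_r}}\Big)^{1/2}\Big(\int_{J_\pi}p_{k_r}\Big)^{1/2}\lesssim\Big(\int_{J_\pi}p_{k_r}\Big)^{1/2}.$$
Iterating gives $\int_{J_\pi}p_i\lesssim\underline\rho^{\,-2^{-d-1}}\le\underline\rho^{\,-2^{-N}}$.

The finitely many sets $J_\pi$ cover $\{s\in J:\ j\in\mathcal R_i(\mathcal G(s))\}$. Moreover, for each $\mathcal R$, the rows of the matrices $H^j$, $j\in\mathcal R$, span $\mathcal W_1(\mathcal R)$. Hence $\sigma_i(\mathcal W_1(\mathcal R),s)$ is at most a constant times the sum of $cP_i(s)c^\top$ over these rows. Summing over paths, rows, and sensors proves (b). ∎

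### C. Proof of Lemma 3

Write $\mathcal V=\mathcal W_k(\mathcal R)$, and take $c\in\mathcal U(\mathcal V)$ with $\|c\|\le1$. We have $cD=0$, and $cG_l\ne0$ only if all rows of $C_l$ lie in $\mathcal V$. Therefore
$$cQ(P_i(s))c^\top\lesssim\delta,\qquad s\in[t-h,t].$$
Let $\hat c(s)=c\exp(-A(s-t+h))$. Then $\hat c(t-h)=c$, $\dot{\hat c}=-\hat cA$, and $\|\hat c(s)-c\|\lesssim h$ on this interval. By (4b) and (8),
$$\frac d{ds}\big(\hat cP_i\hat c^\top\big)\le\hat c\,Q(P_i)\hat c^\top\le2cQ(P_i)c^\top+2K\|\hat c-c\|^2\lesssim\delta+h^2.$$
Integration gives $\hat c(t)P_i(t)\hat c(t)^\top\lesssim\delta+h^3$.

By Taylor's formula, $h\,cA=c-\hat c(t)+r$ with $\|r\|\lesssim h^2$. Using $cP_i(t)c^\top\le\delta$ and $P_i\le KI_n$, we obtain
$$h^2(cA)P_i(t)(cA)^\top\lesssim\delta+(\delta+h^3)+h^4.$$
This is the required bound for $cA$. Unit vectors in $\mathcal V$ satisfy it by hypothesis, since $h\le1$. The space $\mathcal W_{k+1}(\mathcal R)$ has a fixed basis made of vectors of these two kinds, so the triangle inequality for the norm defined by $P_i(t)$ extends the bound to the whole space. Only finitely many spaces $\mathcal W_k(\mathcal R)$ occur, so the constant can be chosen independently of $k$ and $\mathcal R$. ∎
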